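# Instance-Optimal Black-Box Auditing of $f$-Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auditor for $f$-differential privacy ($f$-DP) sees outputs of a mechanism on two neighboring databases. It should expose false privacy claims and reject a true one with probability at most $\gamma$. Askin et al. gave an auditor whose power tends to one under regularity conditions, without a rate. We construct an auditor that needs no such conditions and is optimal for each individual mechanism. Its probability of missing a violation decays with the best possible exponent. Its expected sample size is $(1+o(1))\ln(1/\gamma)/I$ as $\gamma\to0$, where $I$ is the Kullback–Leibler distance to the claim, and no valid auditor does better. When the optimal attacks lie in a class of finite VC dimension, we prove a finite-sample bound with the same leading term and a second term that is sharp up to logarithms. The proof shows that $O(\ln(1/I))$ points of the trade-off curve carry almost all the evidence against a claim. Auditors that rely on a single point can lose a factor of this order.

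## 1 Introduction

Differential privacy [8] limits what the output of a mechanism reveals about one individual. Its refinement $f$-DP [7] states this limit as a curve $f$: an attack that distinguishes two neighboring databases with type-I error $\alpha$ must have type-II error at least $f(\alpha)$. Since implementations can be faulty, one wants to check such a claim from outputs alone.

Askin, Dette, Dunsche, Kutta, Lu, Wei and Zikas [2] built a general-purpose auditor for this task. Their main auditing result, Theorem 5.2, bounds the false detection rate by a chosen $\gamma$ and shows that the power tends to one in an iterated limit of two sample sizes. It assumes continuous densities, finitely many plateaus of the likelihood ratio, uniformly consistent density estimators and a strictly convex trade-off curve.

Later work added sequential sampling [14] and assumption-free confidence bounds [12, 18]. The strongest power guarantee we know is due to Shi, Wang and Ma [18]. It applies when the optimal rejection regions lie in a VC class, and it is sharp up to logarithmic factors for monotone likelihood ratios. These results do not determine how many runs a given faulty mechanism requires. We therefore pursue two objectives:

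- **Locating the evidence:** Find how many points of the trade-off curve an audit must examine.
- **Optimal auditing:** Detect every violation as fast as an auditor who knows the mechanism in advance.

### Contributions

Write $\ell=\ln(1/\gamma)$, and let $I$ be the size of the violation, defined in (1) below.

1. One auditor attains the optimal error exponent and the optimal expected sample size $(1+o(1))\ell/I$ for every pair of output distributions. This holds for every claim (Theorems 5.1 and 5.2).
2. If the optimal rejection regions lie in a class of VC dimension $v$, the expected sample size is at most $(\ell+\tilde O(v^{2/3}\ell^{1/3}+v))/I$ for every $\gamma$. The term $v^{2/3}\ell^{1/3}$ cannot be improved in general.
3. To retain a fixed fraction of $I$, order $\ln(1/I)$ points of the curve always suffice and are sometimes necessary (Theorem 4.2). As a consequence, the auditors of [2, 12, 18] can need more samples than ours by an unbounded factor, even for Gaussian DP claims (Proposition 5.3).

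**Paper Organization.** Section 2 fixes notation and Section 3 explains the method. Sections 4 and 5 treat the two objectives. Section 6 discusses earlier work and Section 7 states limitations. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Trade-off functions and auditors

Fix neighboring databases $D,D'$. Let $\mathbf P=(P,Q)$ be the laws of the outputs $M(D),M(D')$. They are arbitrary Borel distributions on $\mathbb R^d$, with densities $p,q$ with respect to $P+Q$. We write $P\varphi=\int\varphi\,dP$. The trade-off curve is
$$T(\alpha)=\inf\{1-Q\varphi:\ 0\le\varphi\le1,\ P\varphi\le\alpha\}.$$

A *claim* is a trade-off function $f$, that is, a convex, continuous, non-increasing function with $0\le f(\alpha)\le1-\alpha$. Put $g=1-f$. A pair on any space is *private* if its curve satisfies $T\ge f$, or equivalently if $Q\varphi\le g(P\varphi)$ for all tests $\varphi$. Otherwise it *violates* the claim. The private pairs form a convex set that contains every pair $(U,U)$ and is preserved by post-processing.

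An auditor observes independent draws $(X_i,Y_i)\sim P\otimes Q$. Formally it is a possibly randomized stopping time $\tau$, the time at which it reports "Violation". It is *valid at level* $\gamma\in(0,1)$ if $\Pr[\tau<\infty]\le\gamma$ for every private pair. An auditor with fixed sample size $n$ has $\tau\in\{n,\infty\}$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 2.2 The size of a violation

Let $K(\mathbf P\|\mathbf P')=\mathrm{KL}(P\|P')+\mathrm{KL}(Q\|Q')$, and write $\mathrm{kl}$ for the divergence between Bernoulli laws. Define
$$I(\mathbf P)=\inf_{\mathbf P'\text{ private}}K(\mathbf P\|\mathbf P'),\qquad J(r)=\inf_{\mathbf P':\,I(\mathbf P')\le r}K(\mathbf P'\|\mathbf P).\tag{1}$$
For the audited pair we abbreviate $I=I(\mathbf P)$. The image of a pair under a possibly randomized map $\pi$ is $\mathbf P^\pi$.

**Lemma 2.1.**

1) *We have $0\le I(\mathbf P)\le\ln4$, with $I(\mathbf P)=0$ exactly for private pairs. The function $I(\cdot)$ is convex, does not increase under post-processing, and is continuous on each finite alphabet.*
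2) *Let $\pi_m$ be finite-valued maps whose $\sigma$-fields increase to one for which $q$ is measurable. Then $I(\mathbf P^{\pi_m})\uparrow I(\mathbf P)$.*

### 2.3 Classes of regions

Fix classes $\mathcal S_1,\mathcal S_2,\dots$ of Borel sets such that $\mathcal S_v$ has VC dimension at most $v$ and some class contains all half-open dyadic cubes. For measurability, each class should have a countable subclass with the same traces on finite sets. On the line one can use unions of at most $\lfloor v/2\rfloor$ intervals.

A list $\mathbf S=(S_1,\dots,S_k)$ maps $x$ to the first $i$ with $x\in S_i$, or to $k+1$ if there is none. The resulting pair on $k+1$ letters is $\mathbf P^{\mathbf S}$.

The sets $\{q>\eta p\}$ with $0<\eta<\infty$ are the *Neyman–Pearson regions*. Following [18], we call $\mathbf P$ *$v$-attainable* if each of them agrees $(P+Q)$-almost everywhere with a member of $\mathcal S_v$. Half-lines suffice for the one-dimensional Gaussian, Laplace and subsampled Gaussian mechanisms. Half-spaces suffice for the Gaussian mechanism in $\mathbb R^d$. Only our finite-sample upper bound assumes attainability.

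## 3 Overview of Techniques

The auditor of [2] selects the most vulnerable point of the curve and tests that point. A false claim may, however, be slightly wrong at many points. We add up this evidence by partitioning the outputs and evaluating $I(\cdot)$ at the empirical cell frequencies. For a fixed partition this is Hoeffding's likelihood ratio statistic [10]. We maximize it over partitions, with a penalty for their complexity.

The maximization must not cost a constant factor in the exponent, as the usual symmetrization would. We use a ghost sample of size about $n^2$, an idea of Devroye [6]. Cells of very small probability are handled by the fact that mixing both distributions with a common one preserves privacy.

We also need a good partition with few cells. Generic quantization bounds give polynomially many cells in $1/I$. We show that the nearest private pair is determined by the constraints along the Neyman–Pearson regions alone. We then thin out the Lagrange multipliers of these constraints until logarithmically many remain. The loss is of second order because every retained constraint is tight at the optimum.

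## 4 Goal 1: Locating the Evidence

### 4.1 The nearest private pair

Call a pair $(p,q)$ on $\{1,\dots,m\}$ *sorted* if all $p_i+q_i>0$ and $q_i/p_i$ is non-increasing. For another pair $(p',q')$, write $A'_i=\sum_{j\le i}p'_j$ and $B'_i=\sum_{j\le i}q'_j$.

**Lemma 4.1.** *If $(p,q)$ is sorted and has positive entries, then*
$$I(p,q)=\min\big\{\mathrm{KL}(p\|p')+\mathrm{KL}(q\|q'):\ B'_i\le g(A'_i)\text{ for }1\le i<m\big\}.\tag{2}$$

Privacy imposes one constraint for each subset of the alphabet. The lemma reduces the computation of $I$ to a convex program with $m-1$ of them.

### 4.2 How many points are needed

Let $I_k$ be the supremum of $I(\mathbf P^\pi)$ over randomized maps with $k+1$ values. In particular, $I_1$ measures the evidence available from the best binary classifier.

**Theorem 4.2.** *Let $f$ be any claim.*

1) *For every violating pair and every $\zeta\in(0,1)$, there is a list $\mathbf S$ of at most $C\zeta^{-1/2}\ln(4/(\zeta I))$ Neyman–Pearson regions with $I(\mathbf P^{\mathbf S})\ge(1-\zeta)I$.*
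2) *Every violating pair satisfies $I_k\le kI_1$ for all $k$, and $I\le CI_1\ln(4/I)$.*
3) *If $f(0)=1$, then for each $m\ge1$ there is a violating pair on $\mathbb R$ with monotone likelihood ratio and $I\ge mI_1/144$. If also $1-f(\alpha)=O(\sqrt\alpha)$, these pairs satisfy $I\ge c_fI_1\ln(4/I)$ for a constant $c_f>0$.*

Both conditions in part 3) hold for Gaussian DP and for pure DP. For these claims, parts 2) and 3) show that the factor $\ln(4/I)$ in part 1) is necessary.

## 5 Goal 2: Optimal Auditing

### 5.1 The auditor

Let $\hat{\mathbf P}_n=(\hat P_n,\hat Q_n)$ be the empirical pair after $n$ draws, and set
$$\Lambda_n=\sup_{k,v\ge1}\ \sup_{\mathbf S\in\mathcal S_v^k}\Big\{nI(\hat{\mathbf P}_n^{\mathbf S})-7kv\ln(3n)\Big\}.$$

> **Algorithm 1.** For $n=1,2,\dots$, run $M$ once on $D$ and once on $D'$. Report "Violation" at the first time $\tau_\gamma$ with $\Lambda_n\ge\ln(1/\gamma)$. If the budget runs out first, report "No Violation".

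**Theoretical analysis.** The following is our main result.

**Theorem 5.1.** *Let $f$ be any claim and $\mathbf P$ any pair. If $\mathbf P$ is private, then:*

1) $\Pr[\tau_\gamma<\infty]\le\gamma$.

*If $\mathbf P$ violates the claim, then:*

2) *For levels with $\sup_n\gamma_n<1$ and $\ln(1/\gamma_n)/n\to r\in[0,I)$,*
$$\lim_{n\to\infty}-\frac1n\ln\Pr[\tau_{\gamma_n}>n]=J(r)\in(0,\infty].$$
3) *$\mathbb E\tau_\gamma=(1+o(1))\,\ell/I$ as $\gamma\to0$.*
4) *If $\mathbf P$ is $v$-attainable, then for every $\gamma\in(0,1)$,*
$$\frac{\ell}{I}\le\mathbb E\tau_\gamma\le\frac{\ell+C\,v^{2/3}(v+\ell)^{1/3}\ln^2\!\big(4(v+\ell)/I\big)}{I}.$$

Parts 1) and 2) strengthen the two parts of [2, Theorem 5.2]. All regularity assumptions are removed, and validity holds simultaneously over all sample sizes. At a fixed level, a violation is missed with exponentially small probability, with exponent $J(0)$. The auditor is not told $I$ or $v$.

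### 5.2 Matching lower bounds

**Theorem 5.2.**

1) *Let $\mathbf P$ violate the claim, and let $\gamma_n,r$ be as in Theorem 5.1. If $\tau_n'$ is valid at level $\gamma_n$, then $\limsup_n-\frac1n\ln\Pr[\tau'_n>n]\le J(r)$.*
2) *Every auditor $\tau'$ that is valid at level $\gamma$ has $\mathbb E\tau'\ge\ell/I$ on every violating pair.*
3) *For each claim $f\not\equiv0$ there are $c,\ell_0>0$ with the following property. Let $v=1$, or let $v\ge1$ be arbitrary if $f$ has a linear piece of nonzero slope. If $\ell\ge\ell_0v$ and $\tau'$ is valid at level $\gamma$ on $\mathbb R$, then some pair with $I\ge c$, whose Neyman–Pearson regions are unions of at most $v$ intervals, satisfies*
$$\mathbb E\tau'\ge\frac{\ell+c\,v^{2/3}\ell^{1/3}}{I}.$$

Parts 1) and 2) apply even to auditors designed for the particular pair $\mathbf P$. Part 3) is the price of not knowing it. The power $\ell^{1/3}$ in Theorem 5.1 is thus optimal for every nontrivial claim. The factor $v^{2/3}$ is optimal for every $(\varepsilon,\delta)$-DP claim with $\delta<1$.

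### 5.3 Consequences

**One-point auditors.** Call an auditor with $n$ evaluation draws a *one-point auditor* if it has the following form.

- It considers regions whose empirical error rates converge uniformly, in probability, to the true ones.
- It replaces each empirical rate $\hat t$ by a bound $\bar t\ge\hat t$, with $\bar t=1$ or $n\,\mathrm{kl}(\hat t\|\bar t)\ge\ell-\ln(n+1)$.
- It reports a violation only if some region has $\bar\beta<f(\bar\alpha)$.

**Proposition 5.3.** *The auditors of [2], of [12] with a fixed number of regions, and of [18] with a fixed VC class are one-point auditors. Fix a violating pair and $\zeta\in(0,1)$. If $\gamma\to0$ and $n\le(1-\zeta)\ell/I_1$, the power of any one-point auditor tends to zero.*

By Theorem 5.1, the power of Algorithm 1 tends to one at $n=\lceil(1+\zeta)\ell/I\rceil$. By Theorem 4.2, the ratio $I/I_1$ is unbounded for every claim with $f(0)=1$.

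**Estimation.** Inverting the auditor also gives an almost sure counterpart of the estimation result [2, Theorem 4.2], with no smoothness conditions. Let $\hat T_n$ be the pointwise supremum of all claims $f$ for which $\Lambda_n\le0$.

**Corollary 5.4.** *For every pair, almost surely $\hat T_n\ge T$ for all large $n$, and $\hat T_n\to T$ uniformly on $[\alpha_0,1]$ for each $\alpha_0>0$. If $T(0)=1$, the convergence is uniform on $[0,1]$.*

## 6 Related Work

The closest work after [2] is that of Shi, Wang and Ma [18]. Attainability, adaptation over a sequence of VC classes, and the combination of assumption-free validity with conditional power all appear there. Their lower bound concerns the worst case over pairs that fall below a benchmark curve at some point, and so it does not measure evidence spread along the curve. Koskela [12] obtains an assumption-free confidence curve by sample splitting. Sequential auditors were given by Kutta et al. [14] for $f$-DP and by González et al. [9] for approximate DP. To our knowledge, none of these works obtains the optimal constant or error exponent for each mechanism.

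The asymptotic arguments here follow classical lines. Hoeffding [10] proved the optimality of likelihood ratio tests on finite alphabets, and Tusnády [19] and Barron [4] studied refining partitions. Parts 1) and 2) of Theorem 5.2 are standard change-of-measure bounds. See Wald [20], and Agrawal and Ramdas [1] for general composite hypotheses. The duality behind the nearest private pair is an instance of reverse information projection [15], and $I$ is a Kullback–Leibler deficiency in the sense of [3]. The disjoint-events argument in part 3) goes back to Rissanen [17], and the exponent $1/3$ also occurs in online isotonic regression [13].

For the claim of perfect privacy, $f(\alpha)=1-\alpha$, the quantity $I$ is twice a mutual information. In that case, logarithmic losses under quantization are known from Bhatt et al. [5] and Pensia et al. [16], and an additive loss of order $k^{-2}$ from Kartowsky and Tal [11]. Theorem 4.2 treats every claim. There the nearest private pair has no general closed form, and $I$ is not an integral of a function of the likelihood ratio.

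## 7 Conclusion and Future Work

We determined the error exponent and the leading-order sample size of black-box $f$-DP auditing for every mechanism, and attained both with one auditor.

Several limitations remain. The databases are fixed and sampled equally often. The second term of the finite-sample bound is sharp only up to logarithms, and it can dominate at moderate levels such as $\gamma=0.05$. We have not run experiments. The search over lists can be expensive. Any partial search remains valid because it only lowers $\Lambda_n$, but it may lose power. Efficient search and the adaptive choice of databases are natural next questions.

## References

[1] S. Agrawal, A. Ramdas. On stopping times of power-one sequential tests: tight lower and upper bounds. Preprint, 2025.

[2] Ö. Askin, H. Dette, M. Dunsche, T. Kutta, Y. Lu, Y. Wei, V. Zikas. General-purpose $f$-DP estimation and auditing in a black-box setting. USENIX Security, 2025. arXiv:2502.07066.

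[3] P. K. Banerjee, E. Olbrich, J. Jost, J. Rauh. Unique informations and deficiencies. Allerton, 2018.

[4] A. Barron. Uniformly powerful goodness of fit tests. Ann. Statist., 1989.

[5] A. Bhatt, B. Nazer, O. Ordentlich, Y. Polyanskiy. Information-distilling quantizers. IEEE Trans. Inf. Theory, 2021.

[6] L. Devroye. Bounds for the uniform deviation of empirical measures. J. Multivariate Anal., 1982.

[7] J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.

[8] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[9] T. González, M. Dulce Rubio, A. Ramdas, M. Ribero. Sequentially auditing differential privacy. NeurIPS, 2025.

[10] W. Hoeffding. Asymptotically optimal tests for multinomial distributions. Ann. Math. Statist., 1965.

[11] A. Kartowsky, I. Tal. Greedy-merge degrading has optimal power-law. IEEE Trans. Inf. Theory, 2019.

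[12] A. Koskela. $f$-Differential privacy auditing without distributional assumptions. arXiv:2612.15603, 2026.

[13] W. Kotłowski, W. Koolen, A. Malek. Online isotonic regression. COLT, 2016.

[14] T. Kutta, M. Dunsche, Y. Wei, V. Zikas. Sequential auditing for $f$-differential privacy. arXiv:2602.06518, 2026.

[15] M. Larsson, A. Ramdas, J. Ruf. The numeraire e-variable and reverse information projection. Ann. Statist., 2025.

[16] A. Pensia, V. Jog, P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. IEEE Trans. Inf. Theory, 2024.

[17] J. Rissanen. Universal coding, information, prediction, and estimation. IEEE Trans. Inf. Theory, 1984.

[18] K. Shi, Q. Wang, C. Ma. When are trade-off functions testable from finite samples? arXiv:2605.10774, 2026.

[19] G. Tusnády. On asymptotically optimal tests. Ann. Statist., 1977.

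[20] A. Wald. Sequential tests of statistical hypotheses. Ann. Math. Statist., 1945.

## A Appendix

### A.1 Standard tools and proof of Lemma 2.1

Let $\kappa(x,y)=x\ln(x/y)-x+y$. This function is nonnegative, convex in $y$, and at most $(x-y)^2/y$. On a finite alphabet, $\mathrm{KL}(p\|p')=\sum_i\kappa(p_i,p_i')$. We use four standard facts.

**(F1) Variational bound.** If $z>0$ is bounded and bounded away from zero, then $\mathrm{KL}(P\|P')\ge P\ln z+1-P'z$.

**(F2) Method of types.** A sample of size $n$ from a law $p$ on $k+1$ letters has at most $(n+1)^k$ possible empirical laws. Each such law $p'$ has probability at most $e^{-n\mathrm{KL}(p'\|p)}$.

**(F3) Strong converse to Stein's lemma.** If events $F_n$, determined at time $n$, have $\mathbf P'$-probability bounded away from zero, then $\Pr_{\mathbf P}[F_n]\ge e^{-nK(\mathbf P'\|\mathbf P)-o(n)}$. This also holds along subsequences.

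**(F4) Wald's inequality.** If $\sigma$ is a stopping time with $\mathbb E_{\mathbf P}\sigma<\infty$, and $F\subseteq\{\sigma<\infty\}$ is determined at time $\sigma$, then $\mathbb E_{\mathbf P}[\sigma]\,K(\mathbf P\|\mathbf P')\ge\mathrm{kl}(\Pr_{\mathbf P}[F]\,\|\Pr_{\mathbf P'}[F])$.

**Proof of Lemma 2.1.** 1) Let $U=(P+Q)/2$. The private pair $(U,U)$ gives $I\le\ln4$. If $I=0$, Pinsker's inequality makes $\mathbf P$ a total variation limit of private pairs, so it is private because $g$ is continuous. Convexity and monotonicity follow from the same properties of $K$ and of the set of private pairs.

On a finite alphabet the private pairs form a compact set and $K$ is jointly lower semicontinuous. Hence the infimum is attained and $I(\cdot)$ is lower semicontinuous. Mixing $\mathbf P'$ with the uniform pair at weight $t$ increases $K$ by at most $-2\ln(1-t)$. The infimum may therefore be restricted to positive pairs, for which $K(\cdot\|\mathbf P')$ is continuous. This gives upper semicontinuity.

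2) Take a private pair on the cells of $\pi_m$. Post-process it by sending a cell $c$ to $U(\cdot\mid c)$, and null cells to a fixed point. The chain rule for KL gives
$$I(\mathbf P)-I(\mathbf P^{\pi_m})\le K(\mathbf P\|(U,U))-K(\mathbf P^{\pi_m}\|(U,U)^{\pi_m})=2\,\mathbb E_U\big[h(\mathbb E_U[q\mid\pi_m])-h(q)\big],$$
where $h$ is the binary entropy. The right side tends to zero by martingale convergence. ∎

### A.2 Proofs for Goal 1

**Proof of Lemma 4.1.** A minimizer $(p^*,q^*)$ of (2) exists by compactness, and its entries are positive. Put $a_i=p_i/p_i^*$ and $b_i=q_i/q_i^*$.

Use the partial sums as variables. The program is convex, and $A_i'=i/m$, $B_i'=(i/m)^2$ is strictly feasible. The Karush–Kuhn–Tucker conditions give multipliers $\nu_i\ge0$ and supergradients $s_i\ge0$ of $g$ at $A_i^*$ such that
$$a_{i+1}-a_i=s_i\nu_i,\qquad b_i-b_{i+1}=\nu_i,\qquad\nu_i>0\ \Rightarrow\ B_i^*=g(A_i^*).\tag{3}$$

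We claim that $(p^*,q^*)$ is sorted. If $\nu_i=0$, then $a$ and $b$ do not change from $i$ to $i+1$, so the order of these two ratios is inherited from $(p,q)$. If $\nu_i>0$, then
$$q_i^*\ge g(A_i^*)-g(A_{i-1}^*)\ge s_ip_i^*,\qquad q_{i+1}^*\le g(A_{i+1}^*)-g(A_i^*)\le s_ip_{i+1}^*,$$
which gives the same order.

By the Neyman–Pearson lemma, the optimal power curve of $(p^*,q^*)$ is the polygon through the points $(A_i^*,B_i^*)$. It lies below the concave function $g$, so the minimizer is private. Every private pair is feasible in (2), which proves the lemma. ∎

**A dual inequality.** Let $w_i\ge0$, and let $\tilde a,\tilde b$ be any sequences with $\tilde a_{i+1}-\tilde a_i=w_is_i\nu_i$ and $\tilde b_i-\tilde b_{i+1}=w_i\nu_i$. Suppose $B_i'\le g(A_i')$ whenever $w_i>0$. Summation by parts and (3) give
$$\sum_i(p_i'-p_i^*)\tilde a_i+\sum_i(q_i'-q_i^*)\tilde b_i=\sum_{i<m}w_i\nu_i\big[B_i'-B_i^*-s_i(A_i'-A_i^*)\big]\le0.\tag{4}$$
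Taking $(\tilde a,\tilde b)=(a,b)$ and $p'=q'$ a point mass shows that $a_i+b_i\le2$.

**Proof of Theorem 4.2, part 1).** We first prove a finite version. For a sorted pair $(p,q)$ and $\rho,\lambda\in(0,1/2]$, we find at most $C\lambda^{-1}\ln(1/\rho)$ cuts such that merging the letters between consecutive cuts leaves a pair $\bar{\mathbf p}$ with
$$I(\bar{\mathbf p})\ge(1-32\lambda^2)\,I(p,q)-36\rho.\tag{5}$$
We may assume positive entries. Indeed, $((1-t)p+tq,\ (1-t)q+tp)$ is sorted and positive for $0<t<1/2$. There are finitely many sets of cuts, so continuity lets us pass to the limit $t\to0$.

*Step 1: blocks.* Cut $(0,2]$ at $1$ and at the points $t$, $1-t$, $1+t$, for all $t=\rho(1+\lambda)^j\le1$ with $j\ge0$. This produces $N\le C\lambda^{-1}\ln(1/\rho)$ intervals. Two points $x,y$ of one interval satisfy
$$|x-y|\le\rho+\lambda\min(x,|x-1|).$$
By (3), $a$ and $b$ are monotone. The alphabet therefore splits into at most $2N$ blocks of consecutive letters, on each of which $a$ stays in one interval and so does $b$.

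*Step 2: thinning the multipliers.* For a block $\{u,\dots,u'\}$, consider the vector $\sum_{u\le i<u'}\nu_i(s_i,1)$. It is a nonnegative combination of at most two of its nonzero summands, namely those with the smallest and largest $s_i$. Use the coefficients as the weights $w_i$ of these summands, and give the others weight zero. Put $w_{u'}=1$ if $u'<m$. At most $6N$ weights are positive, and we cut after those letters.

Define $\tilde a,\tilde b$ from these weights, starting at $\tilde a_1=a_1+2\rho$ and $\tilde b_1=b_1+2\rho$. Both sequences are constant between cuts. The monotone sequence $\tilde a-2\rho$ agrees with $a$ at both ends of every block. Hence $\tilde a_i-2\rho$ lies in the same interval as $a_i$, and likewise for $b$.

*Step 3: the loss.* Take any private pair $\mathbf p'$ on the merged letters and spread its mass arbitrarily within them. It satisfies the constraints at all cuts. By (F1) and (4),
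$$\begin{aligned}K(\bar{\mathbf p}\|\mathbf p')&\ge\sum_i\big(p_i\ln\tilde a_i+q_i\ln\tilde b_i-p_i^*\tilde a_i-q_i^*\tilde b_i\big)+2\\&=I(p,q)-\sum_ip_i^*\kappa(a_i,\tilde a_i)-\sum_iq_i^*\kappa(b_i,\tilde b_i).\end{aligned}$$
Let $\mu=\min(a_i,|a_i-1|)$. Then $|a_i-\tilde a_i|\le3\rho+\lambda\mu$ and $\tilde a_i\ge\rho+a_i/2$. Also $\mu^2/a_i\le2(a_i-1)^2\le8\kappa(a_i,1)$, where the last step uses $a_i\le2$. Thus
$$\kappa(a_i,\tilde a_i)\le\frac{18\rho^2+2\lambda^2\mu^2}{\rho+a_i/2}\le18\rho+32\lambda^2\kappa(a_i,1).$$
The same bound holds for $b$. Since $\sum_ip_i^*\kappa(a_i,1)+\sum_iq_i^*\kappa(b_i,1)=I(p,q)$, inequality (5) follows.

*Step 4: general pairs.* Partition the output space by the Neyman–Pearson regions $\{q>j2^{-m}\}$, $0<j<2^m$, and delete null cells. In decreasing order of $q$, the cells form a sorted pair. For large $m$ it retains at least $(1-\zeta/3)I$, by Lemma 2.1. Apply (5) with $\lambda=\sqrt\zeta/10$ and $\rho=\zeta I/108$. The regions at the cuts, listed in increasing order, form $\mathbf S$. ∎

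**Proof of part 2).** Consider an image $(p,q)$ of $\mathbf P$ on at most $k+1$ letters. Delete null letters and sort the rest. Let $\mathbf p_j$ be the binary pair obtained by cutting after letter $j$. It suffices to show $I(p,q)\le\sum_jI(\mathbf p_j)$, and as above we may assume positive entries.

Take a nearest private binary pair to $\mathbf p_j$. Rescale $p$ and $q$ on each side of the cut to match it. This gives a pair $(p^{(j)},q^{(j)})$ at divergence $I(\mathbf p_j)$ from $(p,q)$, whose partial sums satisfy $B_j^{(j)}\le g(A_j^{(j)})$. Set
$$A_i'=\max_jA_i^{(j)},\qquad B_i'=\min_jB_i^{(j)}.$$
These are the partial sums of a pair $(p',q')$. It is feasible in (2), because $B_i'\le B_i^{(i)}\le g(A_i^{(i)})\le g(A_i')$.

Each increment $p_i'$ lies between $\min_jp_i^{(j)}$ and $\max_jp_i^{(j)}$. Convexity and nonnegativity of $\kappa$ give $\kappa(p_i,p_i')\le\sum_j\kappa(p_i,p_i^{(j)})$, and likewise for $q$. Summing over $i$ and using Lemma 4.1 proves $I_k\le kI_1$. Part 1) with $\zeta=1/2$ gives the second assertion. ∎

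**Proof of part 3).** For $j=1,\dots,m$, let $y_j=4^{-j}$ and let $\alpha_j$ be the smallest solution of $g(\alpha_j)=y_j$. Since $g$ is concave and $g(0)=0$, we have $0<\alpha_j\le y_j$ and $\alpha_{j+1}\le\alpha_j/4$. Put $\rho=\sqrt{\alpha_m}/2$ and
$$z_j=(\alpha_j-\rho\sqrt{\alpha_j},\ y_j+\rho\sqrt{y_j}).$$
Let $\tilde g$ be the least concave majorant of $(0,0)$, $(1,1)$ and the $z_j$. Take $P$ uniform on $[0,1]$, and let $Q$ have distribution function $\tilde g$. The likelihood ratio is monotone. The achievable points $(P\varphi,Q\varphi)$ on or above the diagonal form the convex hull of these $m+2$ points.

*Upper bound on $I_1$.* The binary pair $(\alpha_j,y_j)$ is private. Since $\mathrm{kl}(x\|y)\le(x-y)^2/(y(1-y))$, the divergence from $z_j$ to it is at most $3\rho^2$. Convexity of $I(\cdot)$ and the symmetry $\varphi\leftrightarrow1-\varphi$ give $I_1\le3\rho^2$.

*Lower bound on $I$.* Choose tests $\varphi_j$ that achieve $z_j$, and let $\mathbf P'$ be private. For each $j$, either $P'\varphi_j\ge\alpha_j$ or $Q'\varphi_j\le y_j$. One alternative holds on a set $H$ of at least $m/2$ indices.

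In the first case put $\psi=\sum_{j\in H}\varphi_j/\sqrt{\alpha_j}$. Then $0\le\rho\psi\le1$ and $P'\psi-P\psi\ge\rho|H|$. Moreover,
$$P\psi^2\le\sum_{j,j'\in H}\frac{\min(\alpha_j,\alpha_{j'})}{\sqrt{\alpha_j\alpha_{j'}}}\le3|H|.$$
In the second case put $\psi=\sum_{j\in H}\varphi_j/\sqrt{y_j}$. In the same way $0\le\rho\psi\le1$, $Q\psi-Q'\psi\ge\rho|H|$ and $Q\psi^2\le6|H|$.

Apply (F1) with $z=1-\rho\psi/12$ in the first case and $z=1+\rho\psi/12$ in the second. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$K(\mathbf P\|\mathbf P')\ge\rho^2|H|\Big(\frac1{12}-\frac6{144}\Big)\ge\frac{m\rho^2}{48}.$$
Thus $I\ge m\rho^2/48\ge mI_1/144$. If $g(\alpha)=O(\sqrt\alpha)$, then $\ln(1/\alpha_m)=O(m)$, and hence $\ln(4/I)=O(m)$. ∎

### A.3 Proofs for Goal 2

Let $\pi_m$ be the partition into the dyadic cubes of side $2^{-m}$ inside $[-m,m)^d$ and one remaining cell. These partitions are nested, generate the Borel sets, and are given by lists from one class $\mathcal S_v$. We first prove the performance guarantees in Theorem 5.1. The reverse inequalities in its parts 2)–4) then follow from part 1) and Theorem 5.2.

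**Proof of Theorem 5.1, part 1).** Let $\mathbf P$ be private and fix $n,k,v$. Extend each sample to $4n^2$ independent draws, with empirical pair $\tilde{\mathbf P}$. Given the first $n$ draws, its mean is
$$\bar{\mathbf P}=(1-t)\mathbf P+t\hat{\mathbf P}_n,\qquad t=\frac1{4n}.$$
Let $\hat U=(\hat P_n+\hat Q_n)/2$. The pair $(1-2t)\mathbf P+2t(\hat U,\hat U)$ is private for every realization, and it dominates $(1-2t)\bar{\mathbf P}$ in both components. Since $(1-2t)^{-2n}\le4$, every list $\mathbf S$ satisfies
$$e^{nI(\hat{\mathbf P}_n^{\mathbf S})}\le4e^{nK(\hat{\mathbf P}_n^{\mathbf S}\|\bar{\mathbf P}^{\mathbf S})}\le4\,\mathbb E\Big[e^{nK(\hat{\mathbf P}_n^{\mathbf S}\|\tilde{\mathbf P}^{\mathbf S})}\,\Big|\,\text{first }n\text{ draws}\Big].$$
The second step is Jensen's inequality. Take the supremum over $\mathbf S\in\mathcal S_v^k$, move it inside the conditional expectation, and take expectations.

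Now condition on the two unordered extended samples. By Sauer's lemma, the lists label these $8n^2$ points in at most $(8n^2+1)^{kv}$ ways. Each original sample is drawn without replacement from its extension. This is sampling with replacement, conditioned on no repeated index, an event of probability at least $7/8$. By (F2), each labeling contributes at most $(8/7)^2(n+1)^{2k}$. Therefore
$$\mathbb E\sup_{\mathbf S\in\mathcal S_v^k}e^{nI(\hat{\mathbf P}_n^{\mathbf S})}\le6(8n^2+1)^{kv}(n+1)^{2k}\le6(3n)^{4kv}.$$
Using $kv\ge k+v-1$, we obtain
$$\sum_n\mathbb Ee^{\Lambda_n}\le6\sum_{n,k,v}(3n)^{-3kv}\le6\Big(\frac{27}{26}\Big)^2\sum_n(3n)^{-3}<1.\tag{6}$$
Markov's inequality and a union bound over $n$ finish the proof. ∎

**Proof of part 2).** Fix $m$ and define
$$J_m=\min\{K(\mathbf p'\|\mathbf P^{\pi_m}):\ I(\mathbf p')\le r\}.$$
The event $\tau_{\gamma_n}>n$ implies $I(\hat{\mathbf P}_n^{\pi_m})\le r+o(1)$, with a deterministic $o(1)$. By (F2), compactness and lower semicontinuity,
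$$\liminf_n-\tfrac1n\ln\Pr[\tau_{\gamma_n}>n]\ge J_m.$$
Data processing gives $J(r)\ge J_m$. For large $m$ we have $I(\mathbf P^{\pi_m})>r$, so $J_m>0$.

It remains to show $J(r)\le J^*:=\sup_mJ_m$, and we may assume $J^*<\infty$. Lift a minimizer for $J_m$ to a pair $\mathbf P_m$ on $\mathbb R^d$, using the conditional laws of $P$ and $Q$ within cells. Then $K(\mathbf P_m\|\mathbf P)=J_m\le J^*$. The densities $dP_m/dP$ and $dQ_m/dQ$ are therefore uniformly integrable. By the Dunford–Pettis theorem, a subsequence of $\mathbf P_m$ converges on every Borel set to a pair $\mathbf P'$. Lower semicontinuity gives $K(\mathbf P'\|\mathbf P)\le J^*$.

For $j\le m$ we have $I(\mathbf P_m^{\pi_j})\le r$. By continuity, $I((\mathbf P')^{\pi_j})\le r$ for all $j$. Lemma 2.1 yields $I(\mathbf P')\le r$, and hence $J(r)\le J^*$. ∎

**Proof of parts 3) and 4).** Fix $\mathbf S\in\mathcal S_v^k$ with $I'=I(\mathbf P^{\mathbf S})>0$, and let $B=7kv$. We show that, for all $\zeta\in(0,1)$,
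$$\mathbb E\tau_\gamma\le\frac{\ell+B\ln\big(3B/(\zeta I')\big)}{(1-\zeta)I'}.\tag{7}$$

Put $\Phi_n=nI(\hat{\mathbf P}_n^{\mathbf S})$ and $\Phi_0=0$. Convexity of $I(\cdot)$ gives $\Phi_n\le\Phi_{n-1}+\ln4$. Let $\sigma=\min(\tau_\gamma,N)$ and $x=\mathbb E\sigma$. The auditor has not stopped at time $\sigma-1$, so
$$\Phi_\sigma\le\ell+\ln4+B\ln(3\sigma).$$
Wald's identity gives $\mathbb E[\sigma\hat{\mathbf P}_\sigma^{\mathbf S}]=x\mathbf P^{\mathbf S}$. Jensen's inequality with weights $\sigma/x$ then gives $\mathbb E\Phi_\sigma\ge xI'$. By concavity of the logarithm,
$$xI'\le\ell+\ln4+B\ln(3x)\le\ell+\ln4+B\ln\frac{3B}{\zeta I'}+\zeta xI'-B.$$
Since $B>\ln4$, rearranging and letting $N\to\infty$ proves (7).

For part 3), apply (7) to $\pi_m$. Let $\gamma\to0$, then $\zeta\to0$ and $m\to\infty$, and use Lemma 2.1.

For part 4), put
$$\zeta=\tfrac14\Big(\frac v{v+\ell}\Big)^{2/3},\qquad W=v^{2/3}(v+\ell)^{1/3},\qquad L=\ln\frac{4(v+\ell)}I\ge1.$$
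Theorem 4.2 and attainability give a list from $\mathcal S_v$ with $I'\ge(1-\zeta)I$ and $B\le CWL$. The logarithm in (7) is then at most $CL$. Finally, $(1-\zeta)^{-2}\le1+4\zeta\le2$ and $4\zeta\ell\le W$. Hence $I\,\mathbb E\tau_\gamma\le\ell+CWL^2$. ∎

**Proof of Theorem 5.2, parts 1) and 2).** Suppose $r=0$. Every private $\mathbf P'$ has $\Pr_{\mathbf P'}[\tau_n'>n]\ge1-\gamma_n$, so (F3) bounds the exponent by $J(0)$.

Suppose $r>0$ and $I(\mathbf P')<r$. Some private $\mathbf P''$ has $K(\mathbf P'\|\mathbf P'')<r$. Validity at $\mathbf P''$ and (F3) force $\Pr_{\mathbf P'}[\tau_n'\le n]\to0$. A second use of (F3) bounds the exponent by $K(\mathbf P'\|\mathbf P)$.

It remains to allow $I(\mathbf P')=r$. If $P$ and $Q$ are not mutually singular, let $U$ have density proportional to $\min(p,q)$. The pair $(U,U)$ is private and $K((U,U)\|\mathbf P)<\infty$. Mixing $\mathbf P'$ with a vanishing amount of it proves the bound by convexity. If $P$ and $Q$ are mutually singular, every $\mathbf P'$ with $K(\mathbf P'\|\mathbf P)<\infty$ is also a singular pair and can be post-processed into $\mathbf P$. Then $I(\mathbf P')\ge I>r$, so $J(r)=\infty$ and there is nothing to prove.

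For part 2), assume $\mathbb E\tau'<\infty$. Apply (F4) to $F=\{\tau'<\infty\}$ and take the infimum over private $\mathbf P'$. ∎

**Proof of part 3).** We construct many pairs that share the same nearest private pair. The positive constants $c_i$ depend only on $f$.

*The family.* Let $P^*$ be uniform on $[0,1]$, and let $Q^*$ have distribution function $g$ there. The pair $\mathbf P^*$ has trade-off curve $f$. Let $s$ be the right derivative of $g$. Choose $[x_0,x_1]\subset(0,1)$ on which $s$ is bounded away from zero. If $v>1$, choose it in the interior of the linear piece.

Cut $[x_0,x_1)$ into $v$ equal blocks, and each block into $m$ equal intervals. For $\omega\in\{0,1\}^{v\times m}$ and $i\le m$, define $R_i$ as follows. It contains $(-\infty,x_0)$ and the first $i-1$ intervals of every block. It also contains the first half of interval $i$ of block $j$ whenever $\omega_{ji}=1$.

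Put $u_i=P^*(R_i)\in[x_0,x_1]$. Then $Q^*(R_i)=g(u_i)$, either because $R_i$ is a half-line or because $g$ is affine on $[x_0,x_1]$. With $\theta=1/(2\max\{1,s(x_0)\})$, define
$$a_\omega=1-\frac\theta m\sum_is(u_i)(1_{R_i}-u_i),\qquad b_\omega=1+\frac\theta m\sum_i(1_{R_i}-g(u_i)).$$
Both functions take values in $[1/2,3/2]$, and $\mathbf P_\omega=(a_\omega P^*,b_\omega Q^*)$ is a pair of probability measures. Its likelihood ratio is non-increasing on each of the $v$ pieces of $[0,1]$ separated by the boundaries between blocks. Its Neyman–Pearson regions are therefore unions of at most $v$ intervals.

For private $\mathbf P'$, concavity of $g$ gives
$$P'a_\omega+Q'b_\omega-2=\frac\theta m\sum_i\big[Q'(R_i)-g(u_i)-s(u_i)(P'(R_i)-u_i)\big]\le0.$$
By (F1), $I(\mathbf P_\omega)=K(\mathbf P_\omega\|\mathbf P^*)$. The function $a_\omega$ is constant on $[0,x_0)$ and on $[x_1,1]$, with values at least $\theta s(x_1)$ apart. Pinsker's inequality gives $I(\mathbf P_\omega)\ge c_1$.

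*Identifying $\omega$.* For $vm\ge8$, the Varshamov–Gilbert bound provides at least $2^{vm/8}$ indices at pairwise Hamming distance at least $vm/8$. We restrict to these. If $\omega_{ji}\ne\omega'_{ji}$, then $b_\omega-b_{\omega'}$ takes two values, $\theta/m$ apart, on the halves of the corresponding interval. Distinct $Q_\omega$ thus have Hellinger affinity at most $1-c_2/m^2$.

Let $\hat\omega$ be the maximum likelihood estimate from the first $n_0=\lfloor\ell/2\rfloor$ draws. It errs with probability at most $2^{vm}e^{-c_2n_0/m^2}$. Choose $m=\lfloor c_3(\ell/v)^{1/3}\rfloor$, with $c_3$ small and then $\ell_0$ large. Then $m\ge8$ and the error probability is at most $e^{-vm}$.

*The stopping time.* The events $F_\omega=\{\hat\omega=\omega,\ \tau'<\infty\}$ are disjoint. Under $\mathbf P^*$ their probabilities sum to at most $\gamma$, so some $\omega$ has $\Pr_{\mathbf P^*}[F_\omega]\le\gamma2^{-vm/8}$. Work under this $\mathbf P_\omega$, and assume $\mathbb E\tau'<\infty$. With $\sigma=\max(\tau',n_0)$, (F4) gives
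$$I(\mathbf P_\omega)\,\mathbb E\sigma\ge(1-e^{-vm})\Big(\ell+\frac{vm\ln2}8\Big)-\ln2.$$
The likelihood ratio of one draw against $\mathbf P^*$ is at most $9/4<e$. Hence $\Pr[\tau'\le n_0]\le e^{n_0}\gamma\le e^{-\ell/2}$, and $\mathbb E\sigma\le\mathbb E\tau'+1$. Since $vm$ is of order $v^{2/3}\ell^{1/3}$, the term $\ell e^{-vm}$ is bounded. The assertion follows for large $\ell_0$. ∎

**Proof of Proposition 5.3.** Each of the three auditors rejects only if one corrected point lies below $f$. For the convexified curve of [12], this follows from the convexity of $f$. Uniform convergence holds because the regions are either finitely many and chosen on separate data, or form a VC class. We check the condition on bounds $\bar t<1$.

- In [2], $\bar t-\hat t=\sqrt{\ln(4/\gamma)/(2n)}$, and Pinsker's inequality applies.
- The Clopper–Pearson bound of [12] satisfies $\gamma\ge\Pr[\mathrm{Bin}(n,\bar t)=n\hat t]\ge e^{-n\,\mathrm{kl}(\hat t\|\bar t)}/(n+1)$.
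- In [18], $\Delta:=\bar t-\hat t=\sqrt{uV}+u$, with $V=\min(\hat t,1-\hat t)$ and $u\ge4\ell/n$. Hence $\mathrm{kl}(\hat t\|\bar t)\ge\Delta^2/(2(V+\Delta))\ge u/2$.

Now suppose a region $S$ has $\bar\beta<f(\bar\alpha)$. Every private binary pair has type-I error above $\bar\alpha$ or type-II error above $\bar\beta$. Therefore $nI(\hat{\mathbf P}_n^S)\ge\ell-\ln(n+1)$. As $\ell\to\infty$, this is impossible for bounded $n$. For $n\to\infty$, it requires $I(\hat{\mathbf P}_n^S)\ge I_1/(1-\zeta)-o(1)$. But uniform continuity of $I(\cdot)$ on binary pairs gives $\sup_SI(\hat{\mathbf P}_n^S)\le I_1+o_P(1)$. Since $I_1>0$, the power tends to zero. ∎

**Proof of Corollary 5.4.** Apply (6) with $f=T$. By the Borel–Cantelli lemma, almost surely $\Lambda_n\le0$ for this claim for all large $n$, and then $\hat T_n\ge T$.

Let $T_m$ be the trade-off curve of $\mathbf P^{\pi_m}$. For every claim $f$ with $\Lambda_n\le0$, Pinsker's inequality and the law of large numbers give a pair that is private for $f$ and within total variation $w_n$ of $\mathbf P^{\pi_m}$. Here $w_n\to0$ almost surely, and $w_n$ does not depend on $f$. Hence $\hat T_n(\alpha)\le T_m(\alpha-w_n)+w_n$ for $\alpha\ge w_n$, and so $\limsup_n\hat T_n(\alpha)\le T_m(\alpha)$ for $\alpha>0$.

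Every test is an $L^1(P+Q)$-limit of $\pi_m$-measurable tests, and $T$ is continuous. Thus $T_m(\alpha)\to T(\alpha)$ for $\alpha>0$. This proves pointwise convergence on $(0,1]$. If $T(0)=1$, it also holds at $0$, because eventually $T\le\hat T_n\le1$. On a compact interval, pointwise convergence of monotone functions to a continuous limit is uniform. ∎
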